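# Logical Induction Without Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Garrabrant, Benson-Tilsen, Critch, Soares, and Taylor (2016) that every deductive process admits a computable logical inductor. Roughly speaking, a trader with net worth $G$, whose deepest plausible debt so far is $R\ge 1$, receives the score $G/R^2+2/R$. Each day, the algorithm outputs the first belief state that keeps a weighted average of all scores below 3 in every plausible world. Scores are positive, so each trader's score stays bounded, and bounded debts force bounded profits. One derivative and Brouwer's fixed point theorem show that the daily search ends. The budgeting subroutine of the original construction is not needed, nor is its infinite mixture over budgets.

## 1 Introduction

A bookmaker who takes bets on open conjectures cannot expect to win them all. She might still hope that no customer with a fast computer and a finite line of credit can win arbitrarily much from her. Garrabrant et al. (2016) call a sequence of prices with this property a *logical inductor*. They show that such prices, read as probabilities, are coherent in the limit and learn many patterns ahead of deduction. Their main theorem says that logical inductors can be computed.

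A single customer is easy to handle. If his orders vary continuously with the prices, a fixed point argument gives prices at which he gains nothing. The same argument handles a weighted sum of customers. The difficulty is that a bound on the sum says nothing about its terms, because one customer's losses can hide another's winnings.

The original proof solves this by modifying the customers. It makes a copy of each for every integer budget, rewrites each copy's orders so that it cannot overspend, and merges the copies into one trader. We leave the customers alone and change the quantity that is summed, replacing net worth by a *score*.

### 1.1 Desiderata for a Score

Informally, a score needs three properties.

**Desideratum 1 (Positivity).** *Scores are positive, so that a bound on their weighted average bounds each one.* (See Lemma 4.1.2, part 1.)

**Desideratum 2 (Fairness).** *The daily increase of a score is at most the payoff of some trade at that day's prices. Both the score and this trade vary continuously with the prices.* (See Lemma 4.1.2, part 2, and Lemma 4.2.2.)

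**Desideratum 3 (Sensitivity).** *A trader with bounded debts and unbounded profits has an unbounded score.* (See Theorem 4.3.2.)

Net worth fails the first. Giving each trader some starting cash and discarding those who overspend it breaks continuity. We will see that $G/R^2+2/R$ has all three.

### 1.2 Related Work

The framework and the theorem are due to Garrabrant et al. (2016). We also keep their price-adjustment map for Brouwer's theorem (Lemma 5.1.1 there), and their use of clocked machines, with the $k$th entering on day $k$ with weight $2^{-k}$. None of their results is assumed. The abridged account (Garrabrant et al. 2017) omits the proof. Kosoy (2017) extends the construction to forecasting on compact Polish spaces and retains the budgeting operator. We know of no earlier proof that does without it.

Choosing forecasts so that a continuous gambler's capital cannot grow is the *defensive forecasting* of Vovk, Takemura, and Shafer (2005). Its precursors include Levin's (1976) neutral measure and the deterministic calibration of Kakade and Foster (2004).

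The form of our score is also known. It is the expression $U(R)-U'(R)(R-X)$ of Azéma and Yor (1979), with $U(r)=1/r$ and $X=-G$. See Carraro, El Karoui, and Obłój (2012) for these processes, and Obłój and Yor (2004, §3) for their supermartingale property in discrete time. Dawid et al. (2011) obtain similar expressions by mixing stopped betting strategies. Our contribution is to apply this expression to a trader's worst debt over all plausible worlds, counting the current day, and to show that it replaces the budgeting machinery.

### 1.3 Overview

Section 2 fixes notation. Section 3 recalls the definitions and states the theorem. Section 4 contains the entire proof, and Section 5 compares it with the original.

## 2 Notation

**Sentences.** $\mathcal S$ is the set of sentences of a propositional language, coded as strings. Each sentence is a Boolean combination of finitely many *prime* sentences. For a first-order language, the primes are the atomic and the quantified sentences.

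**Sequences and machines.** We write $\overline x$ for $(x_1,x_2,\ldots)$, and fix a standard enumeration $M_1,M_2,\ldots$ of Turing machines.

**Fixed points.** The one theorem we cite is Brouwer's: *if $A$ is a finite set, every continuous map from $[0,1]^A$ to itself has a fixed point.*

## 3 The Logical Induction Criterion

The definitions in this section are those of Garrabrant et al. (2016, §3). We give the criterion first and then explain its terms.

> **Definition 3.0.1 (Logical Induction Criterion).** A market is a **logical inductor over** a deductive process $\overline D$ if no efficiently computable trader exploits it relative to $\overline D$.

### 3.1 Markets

**Definition 3.1.1 (Market, Belief Sequence).** A **valuation** is a function $\mathbb P:\mathcal S\to[0,1]$, and a **market** is a computable sequence of rational-valued valuations. A **belief state** is a rational-valued valuation with finite support, presented as a finite list. A **computable belief sequence** is a market given by a program that prints the belief state $\mathbb P_n$ on input $n$.

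The number $\mathbb P_n(\phi)$ is the day-$n$ price of a share that pays 1 if $\phi$ is true. We fix a computable enumeration of all belief states.

### 3.2 Deductive Processes

**Definition 3.2.1 (Deductive Process, Plausible World).** A **deductive process** is a computable sequence $D_1\subseteq D_2\subseteq\cdots$ of finite sets of sentences. We put $D_0=\varnothing$. A **world** is a function $\mathbb W:\mathcal S\to\{0,1\}$. The set $\mathcal{PC}(D_n)$ of worlds **plausible** on day $n$ consists of those that respect the Boolean connectives and equal 1 on $D_n$.

Note that $\mathcal{PC}(D_n)\subseteq\mathcal{PC}(D_{n-1})$. These sets may be empty.

### 3.3 Traders

**Definition 3.3.1 (Trader).** An **$n$-strategy** $T_n$ lists finitely many sentences $\phi$, each with an expression $T_n[\phi]$ for the number of shares to buy. For unlisted $\phi$ we put $T_n[\phi]=0$. The expressions, which may share subexpressions, are built from rationals and symbols for the prices $\mathbb P_i(\psi)$ with $i\le n$, using $+$, $\times$, $\max$, and $x\mapsto 1/\max(1,x)$.

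A **trader** $\overline T$ consists of an $n$-strategy $T_n$ for each $n\ge1$. It is **efficiently computable** if some machine prints $T_n$ in time polynomial in $n$.

Whether a string is an $n$-strategy is decidable. Each $T_n[\phi]$ is a continuous function of finitely many prices, and can be evaluated exactly when they are rational. We use the same notation for the expression and its value.

### 3.4 Exploitation

Given valuations $\mathbb P_1,\ldots,\mathbb P_n$, the **net worth** of a trader in a world $\mathbb W$ is

$$
G_n(\mathbb W):=\sum_{i=1}^n\sum_\phi T_i[\phi]\,\big(\mathbb W(\phi)-\mathbb P_i(\phi)\big).
$$

This is the quantity $\mathbb W\big(\sum_{i\le n}T_i(\overline{\mathbb P})\big)$ of the original paper, with the cash terms written out.

**Definition 3.4.1 (Exploitation).** The trader **exploits** $\overline{\mathbb P}$ relative to $\overline D$ if the set $\{G_n(\mathbb W): n\ge1,\ \mathbb W\in\mathcal{PC}(D_n)\}$ has a lower bound and no upper bound.

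### 3.5 Main Result

> **Theorem 3.5.1** (Garrabrant et al. 2016, Theorem 3.6.1). *Every deductive process $\overline D$ admits a computable belief sequence that is a logical inductor over $\overline D$.*

*Proof.* Algorithm 4.3.1 defines such a sequence, by Theorem 4.3.2. ∎

## 4 Construction

Fix a deductive process $\overline D$. We define the score of one trader, show that the average score of all traders can be kept below 3, and then let the algorithm keep it there.

### 4.1 Constructing the Score

**Definition 4.1.1 (Risk, Score).** Given a trader and any valuations $\mathbb P_1,\ldots,\mathbb P_n$, the trader's **risk** and **score** are

$$
R_n:=\max\Big(\{1\}\cup\{-G_m(\mathbb W): m\le n,\ \mathbb W\in\mathcal{PC}(D_m)\}\Big),
\qquad
S_n(\mathbb W):=\frac{G_n(\mathbb W)}{R_n^2}+\frac{2}{R_n}.
$$

The maximum exists because each $G_m$ takes finitely many values. Risk never decreases with $n$. A trader that has not yet traded has risk 1 and score 2.

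**Lemma 4.1.2 (Properties of the Score).** *For all $n\ge1$ and $\mathbb W\in\mathcal{PC}(D_n)$:*

1. $S_n(\mathbb W)>0$;
2. $\displaystyle S_n(\mathbb W)\le S_{n-1}(\mathbb W)+\sum_\phi\frac{T_n[\phi]}{R_n^2}\big(\mathbb W(\phi)-\mathbb P_n(\phi)\big)$.

*Proof.* Part 1 follows from $G_n(\mathbb W)\ge -R_n$.

For part 2, let $g=G_{n-1}(\mathbb W)$. Since $\mathbb W$ was also plausible on day $n-1$, we have $g\ge -R_{n-1}$. So for $r\ge R_{n-1}$, the function $r\mapsto g/r^2+2/r$ has derivative $-2(g+r)/r^3\le0$. Hence

$$
\frac g{R_n^2}+\frac2{R_n}\le S_{n-1}(\mathbb W).
$$

Now add $(G_n(\mathbb W)-g)/R_n^2$ to both sides. ∎

### 4.2 Constructing Safe Prices

If $k\le n$ and $M_k$ on input $n$ halts within $2^n$ steps with an $n$-strategy, let $T^k_n$ be that strategy. Otherwise let $T^k_n$ be the empty strategy. Then $T^k_n$ is computable from $k$ and $n$. Write $G^k_n$, $R^k_n$, $S^k_n$ for the net worth, risk, and score of the trader $\overline T{}^k$.

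**Definition 4.2.1 (Safety).** The **average score** for valuations $\mathbb P_1,\ldots,\mathbb P_n$ is

$$
\Phi_n(\mathbb W):=\sum_{k\ge1}2^{-k}S^k_n(\mathbb W)=2^{1-n}+\sum_{k=1}^n2^{-k}S^k_n(\mathbb W),
$$

where the equality holds because traders with $k>n$ still have score 2. The list $(\mathbb P_1,\ldots,\mathbb P_n)$ is **safe** if $\Phi_n(\mathbb W)<3$ for all $\mathbb W\in\mathcal{PC}(D_n)$.

The empty list is safe, since $\Phi_0=2$.

**Lemma 4.2.2 (Safe Extension).** *It is decidable whether a list of $n$ belief states is safe. Every safe list of $n-1$ belief states extends to a safe list of $n$ belief states.*

*Proof.* Let $A$ be the finite set of sentences listed by the strategies $T^k_i$ with $k,i\le n$. Net worths up to day $n$ depend on a world only through its restriction to $A$. For each $m\le n$, a truth table over the primes of $A\cup D_m$ yields all restrictions to $A$ of worlds in $\mathcal{PC}(D_m)$. So the maxima defining the $R^k_n$, and the quantifier in the definition of safety, range over finite computable lists that do not depend on the prices. At rational prices, safety is therefore decided by exact arithmetic.

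Now fix a safe list $(\mathbb P_1,\ldots,\mathbb P_{n-1})$. Let $\mathbb P_n$ range over the cube $[0,1]^A$, with price 0 outside $A$. Each $R^k_n\ge1$ is a maximum of finitely many continuous functions on this cube. Hence $\Phi_n(\mathbb W)$ is continuous in $\mathbb P_n$, and so is

$$
F[\phi]:=\sum_{k=1}^n2^{-k}\,\frac{T^k_n[\phi]}{(R^k_n)^2}.
$$

By Brouwer's theorem, the map that replaces each coordinate $\mathbb P_n(\phi)$ by

$$
\max\big(0,\ \min(1,\ \mathbb P_n(\phi)+F[\phi])\big)
$$

has a fixed point. There $F[\phi]>0$ forces $\mathbb P_n(\phi)=1$, and $F[\phi]<0$ forces $\mathbb P_n(\phi)=0$. Thus $F[\phi]\,(\mathbb W(\phi)-\mathbb P_n(\phi))\le0$ for every $\phi\in A$ and every world $\mathbb W$.

Summing part 2 of Lemma 4.1.2 with weights $2^{-k}$, we find that at the fixed point every $\mathbb W\in\mathcal{PC}(D_n)\subseteq\mathcal{PC}(D_{n-1})$ satisfies

$$
\Phi_n(\mathbb W)\ \le\ \Phi_{n-1}(\mathbb W)+\sum_{\phi\in A}F[\phi]\big(\mathbb W(\phi)-\mathbb P_n(\phi)\big)\ \le\ \Phi_{n-1}(\mathbb W)\ <\ 3.
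$$

The conditions $\Phi_n(\mathbb W)<3$ are finitely many strict inequalities on continuous functions. They therefore also hold at a nearby rational point of the cube, which is the required belief state. ∎

### 4.3 Constructing the Inductor

> **Definition/Algorithm 4.3.1 (First Safe Belief State).** For $n=1,2,\ldots$, let $\mathbb P_n$ be the first belief state such that $(\mathbb P_1,\ldots,\mathbb P_n)$ is safe.

By Lemma 4.2.2 and induction, $\overline{\mathbb P}$ is a computable belief sequence.

**Theorem 4.3.2 (Inexploitability).** *No efficiently computable trader exploits $\overline{\mathbb P}$ relative to $\overline D$.*

*Proof.* Let $k,n\ge1$ and $\mathbb W\in\mathcal{PC}(D_n)$. Every term of $\Phi_n(\mathbb W)$ is positive by part 1 of Lemma 4.1.2, so safety gives $S^k_n(\mathbb W)<3\cdot2^k$. Hence

$$
G^k_n(\mathbb W)<3\cdot2^k\,(R^k_n)^2. \tag{$*$}
$$

Let $\overline T$ be a trader computed by $M_k$ in polynomial time. Then $T_n=T^k_n$ for all but finitely many $n$. The payoffs from the exceptional days take finitely many values, so $|G_n(\mathbb W)-G^k_n(\mathbb W)|$ is bounded uniformly in $n$ and $\mathbb W$.

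Suppose the plausible net worths of $\overline T$ are bounded below. Then so are those of $\overline T{}^k$, which means that $\sup_nR^k_n<\infty$. By $(*)$, the plausible net worths of $\overline T{}^k$ are bounded above, and hence so are those of $\overline T$. ∎

This completes the proof of Theorem 3.5.1.

## 5 Discussion

### 5.1 Analysis

**What has been removed.** The original proof passes through eight auxiliary results, and this one through two. The fixed point step and the enumeration of traders are essentially shared. The table shows what happens to the rest.

| Task | Garrabrant et al. (2016, §5) | This proof |
|---|---|---|
| Stop losses from hiding gains | `Budgeter`, with a shut-off rule, a rescaling, and a three-part lemma (5.2.1, 5.2.2) | One derivative (Lemma 4.1.2) |
| Allow an unknown bound on debt | An infinite sum over budgets, made finite by computing bounds on expressions (5.3.2) | Built into $R_n$ |
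| Express the combined orders as a strategy | Checked in 5.2.1 and 5.3.2 | Unnecessary, since the algorithm never uses $F$ |
| Round prices to rationals | Daily errors $2^{-n}$, summed over time (5.1.2, 5.1.3) | The inequality $\Phi_n<3$ is strict |
| Bound an individual trader | Exploitation is transferred to a budgeted copy, then to `TradingFirm` (5.3.3) | A term of a positive sum is at most the sum |

**Where the score comes from.** Direct integration gives

$$
S_n(\mathbb W)=\int_{R_n}^\infty\big(b+G_n(\mathbb W)\big)\,\frac{2\,db}{b^3}.
$$

Imagine a copy of the trader for every *real* starting balance $b\ge1$, with density $2/b^3$, and discard each copy as soon as it is overdrawn in some plausible world. The score is the total wealth of the survivors. Discarding one copy is a discontinuous event, but the surviving mass $1/R_n^2$ is continuous in the prices. So no copy's orders need to be rewritten, and the mixture has a rational closed form.

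**Why risk includes the current day.** A strategy may place an arbitrarily large order, so a weight fixed before the day's prices are known need not keep the score positive. The risk $R_n$ responds to the loss that today's order would create at today's prices. This circularity is resolved by the same fixed point that sets the prices.

### 5.2 Variations

The clock $2^n$ may be replaced by any computable function $t(n)$. The proof then covers every trader computed within $t(n)$ steps for all large $n$. Likewise, the expressions may be replaced by any decidable notation for continuous functions of finitely many prices that take computable rational values at rational arguments.

The simplification concerns the proof and the description of the algorithm. The algorithm is still an exhaustive search, and we make no claim about its running time.
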